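# A Compactness Approach to Critical Value Functions, with an Application to Persistent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test can be made similar at finitely many values of a nuisance parameter by comparing its statistic with a combination of likelihood ratios. Moreira and Mourão (2016) give the limits of the coefficients of this combination when a regressor is stationary, integrated, or explosive. We give a short proof of their theorem, in which one compactness argument serves all three cases. In the integrated case, the theorem needs its limiting equations to determine the coefficients. We prove that they do so for the t-statistic, and show by example that this can fail for other statistics.

## 1. Introduction

When the null distribution of a statistic depends on a nuisance parameter, a fixed critical value rarely gives a similar test. Regression on a persistent variable is a leading example, studied by Cavanagh, Elliott and Stock (1995) and Jansson and Moreira (2006). Building on Moreira and Moreira (2013), Moreira and Mourão (2016), hereafter MM, use a critical value function (CVF) whose coefficients, or multipliers, make the test similar on a grid. Their main result, Theorem 4, describes the multipliers in large samples. The CVF collapses to the normal quantile when the regressor is stationary or explosive. At a unit root, the multipliers converge to a solution of a limiting system of equations.

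This paper proves that theorem by passing to the limit in the test itself. We normalize the multipliers so that they cannot escape, and take a weak limit of the decision jointly with the data. The limit is again a similar test of the same form, and a Neyman–Pearson comparison identifies it. We need no optimization problem, no uniform convergence or differentiation of rejection probabilities, and no moments of the statistic. We use none of MM's propositions.

We obtain the stationary and explosive parts as MM state them, and the integrated part for the t-statistic with no further condition. For a general statistic, the integrated part is false if read without qualification, because the limiting system may have no solution. We prove it whenever that system has a unique solution, which is the kind of regularity that MM invoke for multipliers in their Section 2.1. Without this condition we still characterize all limit points.

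The ingredients are classical. Tests of this form go back to Dantzig and Wald (1951). Taking a joint limit of a test and the likelihood ratios is Le Cam's device; see van der Vaart (1998, Theorem 15.1). The normalization is that of John (1948), and the independence argument in the stationary case is that of Basu (1955). The autoregressive limits are those of Anderson (1959) and Phillips (1987). The similarity equations are the first-order conditions of a quantile regression (Koenker and Bassett, 1978), a link that Gibbs, Cherian and Candès (2023) exploit for prediction sets. Ketz, McCloskey and Scherer (2025) study the computation of related tests in a fixed experiment. We know of no later proof of MM's theorem. Their appendices were not available to us, so we do not compare the two proofs step by step.

Section 2 states two lemmas on multipliers. Section 3 introduces the regression model and states the theorem. Section 4 concludes. Appendix A gives the counterexample, and Appendix B contains the proofs.

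## 2. Inference Based on a Critical Value Function

### 2.1. Similarity on a Grid

Fix $\alpha\in(0,1)$ and a statistic $\psi$. Let $L=(L_1,\dots,L_n)'$ collect the likelihood ratios of $n$ null distributions with respect to a reference distribution, under which we take expectations. We assume $L_i>0$ and $EL_i=1$. For a fixed probability vector $w$, the CVF with coefficients $k\in\mathbb R^n$ is
$$
\kappa_k=\frac{k'L}{w'L}.
$$
The test that rejects when $\psi>\kappa_k$ is similar on the grid if
$$
E\big[L_l\,1\{\psi>\kappa_k\}\big]=\alpha,\qquad l=1,\dots,n. \tag{2.1}
$$
MM's baseline $\nu^*$ corresponds to $w=1_n/n$. Their baseline $\nu^\dagger$ corresponds to the unit vector at the central grid point.

For completeness, we also prove MM's Theorem 1, on the error between grid points.

**Proposition 1.** *Let $f_\gamma(r)$ be densities that, for almost every $r$, are continuous in $\gamma$ on the closure of $\Gamma$. Let $\Gamma_n\subset\Gamma$ be finite sets with $\sup_{\gamma\in\Gamma}\operatorname{dist}(\gamma,\Gamma_n)\to0$. If the tests $\phi_n$ satisfy $E_\gamma\phi_n=\alpha$ on $\Gamma_n$, then $\sup_{\gamma\in\Gamma}|E_\gamma\phi_n-\alpha|\to0$.*

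MM leave the closure implicit, but it is needed. Take $\Gamma=(0,1]$, let $\psi$ be an observation from $N(1/\gamma,1)$, and use $\nu^*$. Every CVF is then bounded, so the rejection probability tends to one as $\gamma\downarrow0$.

### 2.2. The Multipliers

Put $d_k=\psi\,w'L-k'L$, which has the sign of $\psi-\kappa_k$. We call $k$ a *multiplier* for $(\psi,L)$ if some function $\phi$ of $(\psi,L)$, with values in $[0,1]$, satisfies
$$
\phi\,d_k=d_k^+\ \text{ a.s.},\qquad E[\phi L]=\alpha1_n. \tag{2.2}
$$
The first equation says that $\phi$ rejects when $\psi>\kappa_k$, accepts when $\psi<\kappa_k$, and may randomize on ties. Written this way, it survives both rescaling and weak limits. We call a multiplier *exact* if it solves (2.1).

**Lemma 1.** *Let $(\psi_T,L_T)\Rightarrow(\psi,L)$, where all components of $L_T$ and $L$ are positive with mean one. Suppose that $u'L=0$ a.s. only for $u=0$. If $k_T$ is a multiplier for $(\psi_T,L_T)$, then $(k_T)$ is bounded and each of its limit points is a multiplier for $(\psi,L)$.*

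**Lemma 2.** *(a) If $k$ and $m$ are multipliers for $(\psi,L)$, then $\psi$ lies strictly between $\kappa_k$ and $\kappa_m$ with probability zero.*

*(b) If (2.1) has a unique solution, that solution is the only multiplier.*

## 3. Application: Persistent Regressors

The model is
$$
y_t=\mu_y+\beta x_{t-1}+\epsilon^y_t,\qquad x_t=\gamma x_{t-1}+\epsilon^x_t,\qquad t=1,\dots,T,
$$
with $x_0=0$. The errors are i.i.d. bivariate normal with mean zero, known covariance, and correlation $\rho\in(-1,1)$. We work throughout under $\beta=0$, and rescale $x$ so that $\sigma_{xx}=1$. Write $\delta=\rho/\sqrt{1-\rho^2}$ and $z=\Phi^{-1}(1-\alpha)$.

### 3.1. Finite-Sample Theory

Fix $\gamma$ and define $g=g_T$ by
$$
g^{-2}=E\sum_{t=1}^Tx_{t-1}^2=\sum_{t=1}^{T-1}\sum_{l=0}^{t-1}\gamma^{2l}.
$$
Let $P_{T,c}$ be the law of the data when the autoregressive coefficient is $\gamma+cg$. The reference law is $P_{T,0}$. Under it, the residuals
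$$
e_t=x_t-\gamma x_{t-1},\qquad \eta_t=\frac{(y_t-\mu_y)/\sigma_{yy}^{1/2}-\rho e_t}{\sqrt{1-\rho^2}}
$$
are independent standard normal variables. With $x^\mu_{t-1}$ denoting the demeaned regressor, set
$$
\begin{aligned}
A&=g\sum x_{t-1}e_t,& B&=g^2\sum x_{t-1}^2,& H&=B-M^2,\\
M&=gT^{-1/2}\sum x_{t-1},& N&=T^{-1/2}\sum e_t,& Z&=gH^{-1/2}\sum x^\mu_{t-1}\eta_t.
\end{aligned}
$$
We attach a subscript $T$ when these must be distinguished from their limits. Since $H=g^2\sum(x^\mu_{t-1})^2$, the variable $Z$ is standard normal and independent of $x$ under $P_{T,0}$.

In this notation, MM's normalized sufficient statistics are
$$
R_\beta=\sqrt H Z,\quad R_\gamma=A-\delta\sqrt HZ,\quad K_{\beta\beta}=H,\quad K_{\beta\gamma}=-\delta H,\quad K_{\gamma\gamma}=B+\delta^2H, \tag{3.1}
$$
and the t-statistic is
$$
\tau=\frac{\sum x^\mu_{t-1}y_t}{\big(\sigma_{yy}\sum(x^\mu_{t-1})^2\big)^{1/2}}=\rho\,\frac{A-MN}{\sqrt H}+\sqrt{1-\rho^2}\,Z. \tag{3.2}
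$$
We abbreviate $R=R_\gamma$ and $K=K_{\gamma\gamma}$.

Invariance to $\mu_y$ reduces the data to $x$ and the demeaned $y$. Under $P_{T,c}$, the independent standard normal innovations are $e_t-cgx_{t-1}$ and $\eta_t+c\delta gx_{t-1}$. The likelihood ratio of the reduced data is therefore
$$
L(c)=e^{cA-c^2B/2}\cdot e^{-c\delta\sqrt HZ-c^2\delta^2H/2}=e^{cR-c^2K/2}. \tag{3.3}
$$

### 3.2. Asymptotic Theory

Let $W$ be a Wiener process and $Z_0$ an independent standard normal variable. Let $J_c$ solve $dJ_c=\sqrt2\,cJ_c\,ds+dW$ with $J_c(0)=0$. Define $V(c)=(A,B,M,N,Z)$ by
$$
N=J_c(1),\quad A=\frac{N^2-1}{\sqrt2},\quad M=\sqrt2\int_0^1J_c,\quad B=2\int_0^1J_c^2,\quad Z=Z_0-c\delta\sqrt H, \tag{3.4}
$$
where again $H=B-M^2$. We write $R_\gamma(c)$, $K_{\gamma\gamma}(c)$, $\psi(c)$, and so on for statistics evaluated at $V(c)$.

**Proposition 2.** *Let $|\gamma|<1$ or $\gamma\ge1$. Under $P_{T,0}$, the vector $(\tau_T,R_T,K_T)$ has a weak limit $(\tau,R,K)$ with the following properties.*

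*(a) If $\gamma\ne1$, then $\tau\sim N(0,1)$ is independent of $(R,K)$, and $R\mid K\sim N(0,K)$. Here $K/(1+\delta^2)$ equals $1$ if $|\gamma|<1$ and is $\chi^2_1$ if $\gamma>1$.*

*(b) If $\gamma=1$, then $(A_T,B_T,M_T,N_T,Z_T)\Rightarrow V(0)$. The law of $V(c)$ has density $L(c)$ with respect to the law of $V(0)$.*

*(c) In every case $Ee^{cR-c^2K/2}=1$, and the support of $(\tau,R,K)$ contains*
$$
D=\mathbb R\times(0,\infty)\times\{1+\delta^2\}.
$$

The next assumption is MM's. As in their definition of $\psi(c)$, we read it as referring to the normalized statistics.

**Assumption AP.** At $\gamma=1$, the statistic $\psi_T$ is a fixed function of $(R_\beta,R_\gamma,K_{\beta\beta},K_{\gamma\gamma})$ that is continuous almost everywhere. For $|\gamma|<1$ or $\gamma>1$, we have $\psi_T\Rightarrow N(0,1)$ under $P_{T,c}$ for every $c$.

Fix distinct $c_1,\dots,c_n$ and take $L_i=L(c_i)$. As in MM, suppose that constants $k_T$ are given such that, for all large $T$,
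$$
P_{T,c_l}(\psi_T>\kappa_{k_T})=\alpha,\qquad l=1,\dots,n.
$$
The limiting system at the unit root is
$$
P\left(\psi(c_l)>\frac{\sum_ik_i\exp\{c_iR_\gamma(c_l)-\frac12c_i^2K_{\gamma\gamma}(c_l)\}}{\sum_iw_i\exp\{c_iR_\gamma(c_l)-\frac12c_i^2K_{\gamma\gamma}(c_l)\}}\right)=\alpha,\qquad l=1,\dots,n. \tag{3.5}
$$

**Theorem 1.** *Let $\psi_T$ satisfy Assumption AP or be the t-statistic, and let $T\to\infty$.*

*(a) If $|\gamma|<1$, then $k_T\to zw$.*

*(b) If $\gamma=1$, then:*

- *(i) $(k_T)$ is bounded, and each limit point solves (3.5) when randomization on ties is allowed;*
- *(ii) if (3.5) has a unique solution $k_\infty$, then $k_T\to k_\infty$;*
- *(iii) for the t-statistic, (3.5) does have a unique solution.*

*(c) If $\gamma>1$ and $\psi_T$ is the t-statistic, then $k_T\to zw$.*

**Comments.**

1. With $w=1_n/n$, parts (a) and (c) give $k_i^*\to z/n$. With the central unit vector, they give $k^\dagger_{(n+1)/2}\to z$ and $k_i^\dagger\to0$ for the other indices. For these two weights, (3.5) is MM's (3.13) and (3.14).

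2. MM write $\sqrt H Z_0$ as $\sqrt2\int J_c^\mu\,dW_y$, with $W_y$ independent of $W$, which has the same law given $J_c$. Their printed limits contain misprints in the demeaning and in some constants. Formulas (3.1) and (3.4) give the limits of their finite-sample statistics.

3. The law of $(A_T,B_T,M_T,N_T,Z_T)$ does not involve $\rho$. For the t-statistic, the proof thus applies unchanged along any sequence $\rho_T\to\rho$. Gaussian multipliers evaluated at a consistent estimator of $\rho$ therefore converge in probability to the same limits, whatever the true error distribution.

## 4. Conclusion and Extensions

Convergence of the multipliers rests on two facts: similar CVF tests are closed under weak limits, and a statistic cannot fall strictly between two similar CVFs. Neither fact depends on the time-series model. The argument extends to any contiguous local experiment in which the limiting likelihood ratios are linearly independent and the limiting statistic has enough support. We leave open whether, under Assumption AP alone, the multipliers at a unit root can have more than one limit point.

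## Appendix A: The Limiting System May Have No Solution

Take $\rho=0$, $n=1$ and $c_1=0$, so that $\kappa_k=k$. Then $\tau=Z$ is standard normal and independent of $x$, for every autoregressive coefficient. With the statistics centered at $\gamma=1$, let $F=\{H<B/2\}$ and
$$
\psi=\begin{cases}
Z&\text{outside }F,\\
\min(Z,z)&\text{on }F\cap\{A\ge-1/\sqrt2\},\\
Z-1&\text{on }F\cap\{A<-1/\sqrt2\}.
\end{cases}
$$
This is an almost everywhere continuous function of the statistics (3.1). The ratio $H/B$ does not depend on the centering, and the proof of Proposition 2 shows that it tends to one when $|\gamma|<1$ or $\gamma>1$. By (B.1) below, the same is true under every $P_{T,c}$. Assumption AP therefore holds.

Let $\gamma=1$ and $T\ge3$. The event $F$ has positive probability, since it contains a neighborhood of $x_1=\dots=x_{T-1}=1$. Given $x_1,\dots,x_{T-1}$, the variable $A$ is nondegenerate normal. The third case thus has positive probability, and $P(\psi\ge z)<\alpha$. Below $z$, the distribution function of $\psi$ is continuous and strictly increasing. Hence there is a unique $k_T$ with $P(\psi>k_T)=\alpha$.

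In the limit, $A\ge-1/\sqrt2$ always, and $P(F)>0$ by the support computation in Proposition 2. Consequently,
$$
P(\psi>k)>\alpha\ \text{ for }k<z,\qquad P(\psi>k)\le\alpha\,(1-P(F))<\alpha\ \text{ for }k\ge z.
$$
So (3.5) has no solution.

## Appendix B: Proofs

We use one standard fact about uniform integrability (Billingsley, 1999, Theorems 3.5 and 3.6). If $(h_T,\ell_T)\Rightarrow(h,\ell)$, where the $h_T$ are uniformly bounded, $\ell_T\ge0$, and $E\ell_T=E\ell=1$, then
$$
E[h_T\ell_T]\to E[h\ell]. \tag{B.1}
$$

**Proof of Proposition 1.** The grid condition makes $\Gamma$ bounded, so its closure is compact. By Scheffé's lemma, $\gamma\mapsto f_\gamma$ is continuous into $L^1$ on this closure, and hence uniformly continuous. If $\gamma'\in\Gamma_n$ is nearest to $\gamma$, then $|E_\gamma\phi_n-\alpha|\le\|f_\gamma-f_{\gamma'}\|_1$, which tends to zero uniformly in $\gamma$. ∎

**Proof of Lemma 1.** Let $\phi_T$ be the test attached to $k_T$, and put $s_T=1/(1+\|k_T\|)$. By tightness, every subsequence has a further subsequence along which
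$$
(s_T,s_Tk_T)\to(s,u),\qquad(\psi_T,L_T,\phi_T)\Rightarrow(\psi,L,\phi),
$$
where $s+\|u\|=1$. Multiply the first equation of (2.2) by $s_T$ and apply the continuous mapping theorem. Apply (B.1) to the second. This gives
$$
\phi\,d=d^+\ \text{ a.s., with }d=s\psi\,w'L-u'L,\qquad E[\phi L]=\alpha1_n.
$$
If $s=0$, then $d=-u'L$, and
$$
0=E[(\phi-\alpha)d]=E[(1-\alpha)d^++\alpha d^-].
$$
This forces $u'L=0$ a.s., which is impossible because $\|u\|=1$. Hence $s>0$ and $k_T\to u/s$ along the subsequence. The vector $u/s$ is a multiplier, with test $E[\phi\mid\psi,L]$. ∎

**Proof of Lemma 2.** Let $\phi$ and $\chi$ be the tests attached to $k$ and $m$. Then
$$
(d_k^+-\chi d_k)+(d_m^+-\phi d_m)=(\phi-\chi)(m-k)'L.
$$
Both terms on the left are nonnegative, and the right side has mean zero. Therefore $\phi d_m=d_m^+$ a.s. Since also $\phi d_k=d_k^+$, the variables $d_k$ and $d_m$ cannot have strictly opposite signs. This is (a).

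For (b), let $k$ be the solution of (2.1) and take $\phi=1\{d_k>0\}$. The equation $\phi d_m=d_m^+$ gives $d_m\ge0$ where $d_k>0$, and $d_m\le0$ elsewhere. Thus $1\{d_k+d_m>0\}=\phi$ a.s., so $(k+m)/2$ also solves (2.1). It follows that $m=k$. ∎

**Proof of Proposition 2.** Since $Z_T\sim N(0,1)$ is independent of $x$, we only need the limits of the statistics built from $x$.

*The case $\gamma\neq1$.* We claim that $(A_T,B_T)\Rightarrow(\sqrt BX,B)$, where $X\sim N(0,1)$ is independent of $B$. For $|\gamma|<1$ this holds with $B=1$, by the law of large numbers and the martingale central limit theorem (Anderson, 1959).

For $\gamma>1$, put $j=\lfloor T/2\rfloor$ and $U=\sum_{s\le j}\gamma^{-s}e_s$. Replace $x_t$ by $\tilde x_t=\gamma^tU\,1\{t\ge j\}$ in $A_T$ and $B_T$, to obtain $\tilde A$ and $\tilde B$. Summing geometric series gives
$$
E\sum(x_{t-1}-\tilde x_{t-1})^2=O(\gamma^T),\qquad g^2\le\gamma^{-2(T-2)}.
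$$
As $\tilde x_{t-1}$ depends only on $e_1,\dots,e_{t-1}$, both $A_T-\tilde A$ and $B_T^{1/2}-\tilde B^{1/2}$ tend to zero in $L^2$. In particular, $E\tilde B\to1$. Now $\tilde B$ is a multiple of $U^2$, and $\tilde A\mid U\sim N(0,\tilde B)$. The claim follows with $B\sim\chi^2_1$.

In both cases, summing the autoregression gives
$$
(\gamma-1)M_T=T^{-1/2}gx_T-gN_T.
$$
We have $E(gx_T)^2\le\gamma^2+g^2$, $N_T\sim N(0,1)$ and $g\to0$. Hence $M_T$ and $M_TN_T$ tend to zero in probability. By (3.1) and (3.2), the limit is
$$
\tau=\rho X+\sqrt{1-\rho^2}\,Z,\qquad R=\sqrt B\,(X-\delta Z),\qquad K=(1+\delta^2)B.
$$
The normal variables $\tau$ and $X-\delta Z$ are uncorrelated, and they are jointly independent of $B$. This gives (a), and (c) is then immediate.

*The case $\gamma=1$.* Here $g\sim\sqrt2/T$ and $A_T=\frac12gT\,(N_T^2-T^{-1}\sum e_t^2)$. Donsker's theorem gives convergence to $V(0)$.

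The law of the solution of $dJ=\theta J\,ds+dW$, $J(0)=0$, has density $\exp\{\theta\int W\,dW-\frac12\theta^2\int W^2\}$ with respect to Wiener measure (Liptser and Shiryaev, 2001, Chapter 7). For $\theta=\sqrt2c$, this is the first factor in (3.3). Given the path, the second factor shifts the mean of $Z$ to $-c\delta\sqrt H$. This proves (b), and shows that $EL(c)=1$.

It remains to find the support. Take a continuous function on $[0,1]$ with any prescribed mean and positive variance. We can alter it near the endpoints so that it starts at zero and ends at any given value, while changing its mean and variance arbitrarily little. Wiener measure has full support, so $(N,M,H,Z)$ has support $\mathbb R^2\times[0,\infty)\times\mathbb R$. By (3.1) and (3.2),
$$
K=M^2+(1+\delta^2)H,\qquad (1-\rho^2)R+\rho\sqrt H\,\tau=\frac{N^2-1}{\sqrt2}-\rho^2MN. \tag{B.2}
$$
Given a target $(\tau,R,K)\in D$, choose $H\in(0,1)$ so small that the left side of the second equation is positive. Choose $M$ to solve the first equation. Choose $N$ to solve the second, which is possible because its right side is negative at $N=0$ and unbounded above. Finally, choose $Z$ so that (3.2) gives the target $\tau$. By (B.2), the resulting $R$ is also on target. The map from $(N,M,H,Z)$ to $(\tau,R,K)$ is continuous where $H>0$, so the target lies in the support. ∎

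**Proof of Theorem 1.** For $u\ne0$, the exponential sum
$$
r\mapsto\sum_iu_i\exp\{c_ir-\tfrac12c_i^2(1+\delta^2)\}
$$
is nonzero at some $r>0$, because the $c_i$ are distinct. This has two consequences.

First, by Proposition 2(c), the limiting $L_i$ are linearly independent and have mean one. Lemma 1 therefore applies whenever $(\psi_T,R_T,K_T)$ converges weakly.

Second, *if the support of the limit $(\psi,R,K)$ contains $D$, there is at most one multiplier.* Indeed, if $k\ne m$, then $\kappa_k\ne\kappa_m$ at some point $(r,1+\delta^2)$ with $r>0$. The open set on which $\psi$ lies strictly between them meets $D$, and so has positive probability. By Lemma 2(a), $k$ and $m$ cannot both be multipliers.

*Parts (a) and (c).* We first show that $(\psi_T,R_T,K_T)$ has a limit in which $\psi\sim N(0,1)$ is independent of $(R,K)$. For the t-statistic, this is Proposition 2(a).

Under Assumption AP with $|\gamma|<1$, the sequence is tight. Take any subsequential limit. For bounded continuous $h$ and every $c$, (B.1) and the assumption give
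$$
E\big[h(\psi)e^{cR-c^2K/2}\big]=\lim E_{T,c}\,h(\psi_T)=Eh(\psi).
$$
Since $K$ is constant, this says that $E[(h(\psi)-Eh(\psi))e^{cR}]=0$ for all $c$. Uniqueness of Laplace transforms yields $E[h(\psi)\mid R]=Eh(\psi)$. Thus $\psi$ is independent of $R$. This determines the limit law, so the whole sequence converges.

Now $\kappa_{zw}=z$, and independence gives $E[L_l1\{\psi>z\}]=\alpha$. So $zw$ is a multiplier. The support contains $D$, so it is the only one, and Lemma 1 gives $k_T\to zw$.

*Part (b).* The vector $(\psi_T,R_T,K_T)$ converges by Proposition 2 and the continuous mapping theorem. Under Assumption AP, this step uses the fact that the limit of $(R_\beta,R_\gamma,K_{\beta\beta},K_{\gamma\gamma})$ has a Lebesgue density. To see this, write $W=W^\perp+\zeta\sin(2\pi s)$, with $\zeta$ normal and independent of $W^\perp$. The nondegenerate normal pair $(N,M)$ depends only on $W^\perp$, while $B$ is a nonconstant quadratic in $\zeta$. Hence $(N,M,B,Z)$ has a density, and its map to the four statistics has nonzero Jacobian wherever $MN\ne0$.

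By Proposition 2(b), system (3.5) is (2.1) for the limit. Lemma 1 now gives (i), and Lemma 2(b) gives (ii).

For (iii), a multiplier exists by (i), and it is unique because the support of $(\tau,R,K)$ contains $D$. It is exact if ties have probability zero. Given $W$, formulas (3.2) and (3.3) show that $d_k=Zp(Z)+q(Z)$, where $p$ and $q$ are finite sums of exponentials and $p=\sqrt{1-\rho^2}\,w'L>0$. The functions $e^{\lambda Z}$ and $Ze^{\lambda Z}$, $\lambda\in\mathbb R$, are linearly independent. So $d_k$ is a nonzero analytic function of $Z$ and has at most countably many zeros. Since $Z$ is normal and independent of $W$, we conclude that $P(d_k=0)=0$. ∎
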